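\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{When Does Battery Capacity Have Diminishing Returns\\ in Status Updating?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting source stores up to $B$ units of energy and spends one unit on each instantaneous status update. We study how the least time-average age penalty achievable by randomized online policies depends on the integer $B$. Bacinoglu, Sun, Uysal and Mutlu observed numerically, for Poisson energy and average age, that the first units of storage matter most. We prove that over an error-free channel, or an i.i.d.\ erasure channel without feedback, the optimal cost is convex in $B$ for every energy process, every form of energy forecast and every non-decreasing penalty. Conversely, every non-negative, non-increasing convex sequence is the optimal cost of some such system. For Poisson unit arrivals and an error-free channel, we find the exact worst case, over unbounded sub-exponential penalties, of the share of the total possible improvement that is obtained by enlarging the battery from one unit to $B$ units. This share is about $34.4\%$ for two units and exceeds one half for three. Finally, we show that any informative memoryless feedback about erasures, however noisy, destroys convexity for some energy process. For integer-valued energy arrivals, convexity holds under all such feedback if arriving energy may be spent before it overflows.
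\end{abstract}

\begin{IEEEkeywords}
Age of information; energy harvesting; battery capacity; non-linear age penalty; discrete convexity; erasure feedback.
\end{IEEEkeywords}

\section{Introduction}
The \emph{Age of Information} at a receiver is
\begin{equation}
\Delta(t)=t-U(t),
\end{equation}
where $U(t)$ is the generation time of the freshest update delivered by time $t$ \cite{kaul}. The harm done by stale information is modelled by a non-decreasing penalty $p(\Delta(t))$. A source that lives on harvested energy faces two decisions: when to transmit, and how large a battery to carry.

For Poisson energy arrivals and an error-free channel, the first decision is well understood. An optimal policy transmits when the age reaches a threshold that is non-increasing in the battery level \cite{source,arafa}. Much less is known about the second. Let $\bar p_B$ be the optimal cost with capacity $B$. Bacinoglu, Sun, Uysal and Mutlu \cite{source} computed $\bar p_B$ for average age and $B\le 4$, found that the gains shrink quickly, and drew an encouraging conclusion for sensors with small batteries.

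A designer who wants to use this conclusion needs to know how far it extends. Real harvests are bursty, seasonal and partly predictable, applications have different penalties, and packets are lost. Can a later unit of storage be worth more than an earlier one? How much of the benefit of an infinite battery is a small one certain to deliver? We answer the first question for arbitrary energy processes, and the second for the model of \cite{source}.

\subsection{Contributions}
Throughout, updates are instantaneous and cost one unit, capacities are integers, and policies may randomize.
\begin{itemize}
\item For an error-free channel, or i.i.d.\ erasures without feedback, we prove the law of diminishing returns
\begin{equation}\label{law}
2\bar p_B\le \bar p_{B-1}+\bar p_{B+1},\qquad B\ge2,
\end{equation}
for every energy process and every non-decreasing penalty. No stationarity, Markov property or moment condition is needed. At this level of generality there is no further law, since every non-negative, non-increasing convex sequence occurs.
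\item For the model of \cite{source} (Poisson unit arrivals, no erasures, unbounded sub-exponential penalties), we find for each $B$ the smallest constant $\sigma_B$ such that $\bar p_B-\bar p_\infty\le\sigma_B(\bar p_1-\bar p_\infty)$ for all penalties. An explicit threshold policy achieves the bound.
\item For i.i.d.\ erasures with immediate memoryless feedback, we show that \eqref{law} holds for all energy processes and penalties if and only if the feedback carries no information.
\item For integer-valued energy arrivals, we show that \eqref{law} holds under every such feedback if the source can spend arriving energy before it overflows.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendix.

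\section{Related Work}\label{sec:related}
Age minimization with harvested energy began with \cite{yates,ceran}; see \cite{survey} for a survey. Unit and infinite batteries with Poisson arrivals were treated in \cite{bu,wu}. For average age, \cite{wu} also gave a policy within $O((\log B)^2/B^2)$ of the infinite-battery optimum. Optimal policies for every finite $B$ were characterized in \cite{source,arafa}, and \cite{arafa} names non-Poisson arrivals and erasures as open directions. Erasures were studied for an infinite battery in \cite{feng} and for a unit battery in \cite{arafaer}. The effect of capacity under fixed queueing disciplines was analyzed in \cite{zheng}. We know of no earlier proof of \eqref{law}, even for Poisson arrivals and average age.

Diminishing returns are known in other storage problems. With divisible energy and convex costs they follow by averaging two policies; see, e.g., \cite{bitar}. That argument does not apply to indivisible updates. The closest discrete results concern the concavity of throughput in the buffer sizes of exponential tandem queues \cite{meester,anantharam}.

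Our proofs use several known ideas. Splitting a sequence evenly is the mechanism behind Hajek's multimodularity \cite{hajek,altman} and discrete midpoint convexity \cite{murota}. The proof of Theorem~\ref{thm:bypass} adapts translation submodularity \cite{murota} to a random channel. Lemma~\ref{lem:window} is a token-bucket constraint in the sense of \cite{cruz}. The numbers $b_B$ below are those of the finite M/D/1 queue \cite{brun}.

\section{System Model}\label{sec:model}
Let $H(t)$ be the energy that arrives during $[0,t]$. We assume only that $H$ is finite, non-decreasing and right-continuous, with $H(0)=0$. The source's knowledge of its environment is a filtration $(\mathcal G_t)$ to which $H$ is adapted. It may include forecasts, or even the whole future of $H$.

Updates are generated and sent at times $0\le Z_1\le Z_2\le\cdots\le\infty$. We set $Z_0=0$ and write $A(I)$ for the number of $k\ge1$ with $Z_k\in I$. The battery has integer capacity $B\ge1$ and starts empty. Energy arriving at time $t$ is stored, up to the capacity, before any transmission at $t$. The level just before the $k$-th transmission is therefore
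\begin{equation}\label{battery}
E_1=\min\{B,H(Z_1)\},\qquad E_k=\min\{B,\;E_{k-1}-1+H(Z_k)-H(Z_{k-1})\}.
\end{equation}

The $k$-th update is erased if $\eta_k=1$ and is delivered at once if $\eta_k=0$. The source then immediately observes a feedback symbol $Y_k$. The pairs $(\eta_k,Y_k)$ are i.i.d.\ and independent of $\mathcal G_\infty$, and $q=\Pr(\eta_k=1)<1$. We take $U(t)=0$ until the first delivery.

\begin{definition}
The feedback is \emph{informative} if $\theta=\Pr(\eta_1=1\mid Y_1)$ is not almost surely constant, and \emph{uninformative} otherwise.
\end{definition}
The uninformative case includes the error-free channel and the erasure channel without feedback.

\begin{definition}
A policy $\pi=(Z_1,Z_2,\ldots)$ is \emph{energy-causal} if $E_k\ge1$ whenever $Z_k<\infty$. It is \emph{online} if it is energy-causal and each $Z_k$ is a stopping time of $\mathcal G_t\vee\sigma(R,Y_1,\ldots,Y_{k-1})$, where $R$ is a random seed independent of the environment and the channel.
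\end{definition}

\begin{definition}
A \emph{penalty} is a non-decreasing function $p:[0,\infty)\to[0,\infty)$. It is \emph{regular} if it is unbounded and $\int_0^\infty p(x)e^{-\alpha x}dx<\infty$ for all $\alpha>0$.
\end{definition}

The optimal cost with capacity $B$ is
\begin{equation}\label{cost}
\bar p_B=\inf_{\pi\text{ online}}\;\limsup_{T\to\infty}\frac1T\,\E\left[\int_0^Tp(\Delta_\pi(t))\,dt\right].
\end{equation}

We call the setting of \cite{source} the \emph{Poisson model}. There $H$ is a Poisson process of rate $\mu_H$, $(\mathcal G_t)$ is its own filtration, and $q=0$. Randomization does not change \eqref{cost} in this model, because the source can spend its first unit on arrival and use the arrival time as a seed. A \emph{monotone threshold policy} $(\tau_1,\ldots,\tau_B)$, with $\tau_1\ge\cdots\ge\tau_B$, transmits as soon as the battery level is some $\ell\ge1$ and the age is at least $\tau_\ell$.

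\section{Main Results}\label{sec:main}
The first result says that resources can be averaged without loss, although updates cannot be divided.

\begin{theorem}\label{thm:avg}
Suppose that the feedback is uninformative. For $i=1,\ldots,n$, let $\pi_i$ be an online policy for capacity $B_i$ and energy process $H_i$, all with the same filtration. Put $B=\frac1n\sum_iB_i$ and $H=\frac1n\sum_iH_i$. Assume that $B$ is an integer, and that either all $H_i$ are equal or $H$ is integer-valued. Then there is an online policy $\pi$ for $(B,H)$ such that
\begin{equation}\label{dominance}
\Pr(\Delta_\pi(t)>x)\le\frac1n\sum_{i=1}^n\Pr(\Delta_{\pi_i}(t)>x)\qquad\text{for all }t,x\ge0.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:avg}.\end{proof}

The policy $\pi$ simulates the given policies, merges their transmissions and sends every $n$-th one. The construction uses neither the penalty nor the statistics of the harvest.

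\begin{corollary}\label{cor:convex}
If the feedback is uninformative, then for every energy process, filtration and penalty, $\bar p_B$ is non-increasing and satisfies \eqref{law}.
\end{corollary}
\begin{proof}
By \eqref{battery}, a policy for capacity $B$ is also one for $B+1$. Now apply Theorem~\ref{thm:avg} to any two policies for $B-1$ and $B+1$. Since $p$ is non-decreasing, \eqref{dominance} bounds $\E[p(\Delta_\pi(t))]$ by the average of the two expected penalties. Integrate in $t$, take upper limits, and then take infima.
\end{proof}

As \eqref{dominance} holds at each time, finite-horizon and discounted costs are convex in $B$ too. Taking $H_i=k_iH_0$, with $H_0$ integer-valued, gives Jensen's inequality at integer points jointly in the capacity and the number $k$ of identical harvesting modules.

Corollary~\ref{cor:convex} describes the possible cost sequences completely.

\begin{theorem}\label{thm:converse}
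Let $(a_B)_{B\ge1}$ be non-negative, non-increasing and convex. Then there are a penalty and an energy process with stationary ergodic increments such that $\bar p_B=a_B$ for all $B$ over the error-free channel.
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

\subsection{The Poisson Case}
By Theorem~\ref{thm:converse}, a small battery guarantees no fixed share of the benefit of storage unless something is known about the harvest. In the Poisson model it does guarantee one. Define
\begin{equation}\label{constants}
\bar p_\infty=\mu_H\int_0^{1/\mu_H}p(x)\,dx,\qquad
b_B=\sum_{k=0}^{B-1}\frac{(-1)^k(B-k)^k}{k!}e^{B-k},\qquad
\sigma_B=\frac{1+e}{1+b_B}.
\end{equation}
Here $\bar p_\infty$ is the cost of periodic updating at rate $\mu_H$. By a classical formula \cite{feller}, $b_B$ is the mean number of independent uniform $[0,1]$ variables needed for their sum to exceed $B$. Wald's identity then gives $2B\le b_B\le2B+2$.

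\begin{theorem}\label{thm:poisson}
In the Poisson model, for every regular penalty and every $B\ge1$,
\begin{equation}\label{share}
0\le\bar p_B-\bar p_\infty\le\sigma_B\,(\bar p_1-\bar p_\infty).
\end{equation}
For each $B$, no constant smaller than $\sigma_B$ works for all regular penalties. If $\tau$ is an optimal threshold for the unit battery and $B\ge2$, the upper bound is met by the monotone threshold policy
\begin{equation}\label{policy}
\tau_1=\max\{\tau,1/\mu_H\},\qquad\tau_2=\cdots=\tau_{B-1}=1/\mu_H,\qquad\tau_B=\min\{\tau,1/\mu_H\}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:poisson}.\end{proof}

Thus $\bar p_1-\bar p_\infty$ is the total improvement that storage can bring, and $B$ units deliver at least the share $1-\sigma_B$ of it. The worst case is approached by penalties close to a hard deadline at age $1/\mu_H$. Convexity turns this into a bound on the value of each single unit.

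\begin{corollary}
In the Poisson model, for every regular penalty and every $B\ge1$,
\[
\bar p_B-\bar p_{B+1}\le\frac{2(1+e)}{(B+1)(B+2)}\,(\bar p_1-\bar p_\infty).
\]
\end{corollary}
\begin{proof}
Let $k=\lceil B/2\rceil$. Corollary~\ref{cor:convex} gives $(B+1-k)(\bar p_B-\bar p_{B+1})\le\bar p_k-\bar p_\infty$. Use \eqref{share}, the bound $\sigma_k\le(1+e)/(2k+1)$, and the identity $(2k+1)(B+1-k)=(B+1)(B+2)/2$.
\end{proof}

\subsection{The Effect of Feedback}
The assumption on feedback in Corollary~\ref{cor:convex} is necessary.

\begin{theorem}\label{thm:feedback}
Suppose that the feedback is informative, and let $p(x)=\mathbf 1\{x>1\}$. For every $B\ge3$ there is an integer-valued energy process, made of i.i.d.\ frames and observed without forecasts, for which
\[
\bar p_{B-1}-\bar p_B<\bar p_B-\bar p_{B+1}.
\]
Hence, for a given law of $(\eta_1,Y_1)$, inequality \eqref{law} holds for all energy processes, penalties and capacities if and only if the feedback is uninformative.
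\end{theorem}
\begin{proof}See Appendix~\ref{app:feedback}.\end{proof}

The example depends on energy being lost before the source can react to its arrival. Say that the source has a \emph{bypass} if energy arriving at time $t$ may be spent at time $t$, and only the remainder is limited by the capacity. For integer-valued $H$, energy causality then means that
\[
E(t)=\min\{B,\;E(t^-)+H(t)-H(t^-)-A(\{t\})\}\ge0
\]
at all times.

\begin{theorem}\label{thm:bypass}
Suppose that the source has a bypass and $H$ is integer-valued. Then \eqref{law} holds for every such energy process, every filtration, every penalty and every law of $(\eta_1,Y_1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bypass}.\end{proof}

Merging does not prove this. With feedback, sharing the transmissions evenly need not share the deliveries evenly. The proof instead couples the two policies through the channel, with a shift of one channel use.

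\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates \eqref{constants}. For comparison, it lists the optimal average ages reported in \cite[Table~I]{source} for $\mu_H=1$, where $\bar p_\infty=1/2$.

\begin{table}[h]
\centering
\caption{Share of the total possible improvement obtained with $B$ units in the Poisson model}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$B$ & 1 & 2 & 3 & 4 & 5 & 10\\ \hline
$b_B$ & 2.718 & 4.671 & 6.667 & 8.667 & 10.667 & 20.667\\ \hline
Worst-case share $1-\sigma_B$ & 0 & 0.344 & 0.515 & 0.615 & 0.681 & 0.828\\ \hline
Optimal average age \cite{source} & 0.90 & 0.72 & 0.64 & 0.604 & -- & --\\ \hline
Share for average age & 0 & 0.45 & 0.65 & 0.74 & -- & --\\ \hline
\end{tabular}
\end{table}

The abstract of \cite{source} credits the second unit with over half of the possible reduction in average age. The tabulated values give about $45\%$. By Theorem~\ref{thm:poisson}, three is the smallest capacity that delivers over half for every regular penalty.

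\section{Conclusion}\label{sec:conc}
For instantaneous unit-cost updates without informative feedback, the diminishing returns observed in \cite{source} hold for every energy process and every penalty. In the Poisson model, the share of the benefit that a given battery guarantees over regular penalties is exactly $1-\sigma_B$. Informative feedback can produce increasing returns, and for integer-valued arrivals a bypass rules them out.

For informative feedback without a bypass, we have not settled whether \eqref{law} holds for Poisson arrivals, or whether it always holds at $B=2$. Random transmission delays are also outside our results.

\begin{thebibliography}{99}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{source} B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' \emph{J. Commun. Netw.}, vol.~21, 2019, arXiv:1905.06679.
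\bibitem{arafa} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1806.07271.
\bibitem{yates} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{ceran} B.~T. Bacinoglu, E.~T. Ceran, and E.~Uysal-Biyikoglu, ``Age of information under energy replenishment constraints,'' in \emph{Proc. ITA}, 2015.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' arXiv:2007.08564.
\bibitem{bu} B.~T. Bacinoglu and E.~Uysal-Biyikoglu, ``Scheduling status updates to minimize age of information with an energy harvesting sensor,'' arXiv:1701.08354.
\bibitem{wu} X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' arXiv:1706.05773.
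\bibitem{feng} S.~Feng and J.~Yang, ``Age of information minimization for an energy harvesting source with updating erasures: With and without feedback,'' arXiv:1808.05141.
\bibitem{arafaer} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Online timely status updates with erasures for energy harvesting sensors,'' arXiv:1811.04912.
\bibitem{zheng} X.~Zheng, S.~Zhou, Z.~Jiang, and Z.~Niu, ``Closed-form analysis of non-linear age-of-information in status updates with an energy harvesting transmitter,'' arXiv:1906.00192.
\bibitem{bitar} E.~Bitar, P.~Khargonekar, and K.~Poolla, ``On the marginal value of electricity storage,'' arXiv:1612.01617.
\bibitem{meester} L.~E. Meester and J.~G. Shanthikumar, ``Concavity of the throughput of tandem queueing systems with finite buffer storage space,'' \emph{Adv. Appl. Probab.}, vol.~22, 1990.
\bibitem{anantharam} V.~Anantharam and P.~Tsoucas, ``Stochastic concavity of throughput in series of queues with finite buffers,'' \emph{Adv. Appl. Probab.}, vol.~22, 1990.
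\bibitem{hajek} B.~Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, 1985.
\bibitem{altman} E.~Altman, B.~Gaujal, and A.~Hordijk, \emph{Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity}. Springer, 2003.
\bibitem{murota} K.~Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{cruz} R.~L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{brun} O.~Brun and J.-M. Garcia, ``Analytical solution of finite capacity M/D/1 queues,'' \emph{J. Appl. Probab.}, vol.~37, 2000.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971, ch.~XI.
\end{thebibliography}

\appendix
\subsection{The Proof of Theorem \ref{thm:avg}}\label{app:avg}
We first express energy causality through counts in intervals.

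\begin{lemma}\label{lem:window}
A policy is energy-causal if and only if, for all $0\le s\le t$,
\begin{equation}\label{window}
A([0,t])\le H(t)\qquad\text{and}\qquad A([s,t])\le B+H(t)-H(s).
\end{equation}
\end{lemma}
\begin{proof}
Unrolling \eqref{battery} gives
\[
E_k=\min\Big\{H(Z_k)-(k-1),\;\min_{1\le j\le k}\big[B+H(Z_k)-H(Z_j)-(k-j)\big]\Big\}.
\]
Energy causality therefore means that $k\le H(Z_k)$ and $k-j+1\le B+H(Z_k)-H(Z_j)$ whenever $1\le j\le k$ and $Z_k<\infty$. These inequalities follow from \eqref{window} with $s=Z_j$ and $t=Z_k$. Conversely, they give \eqref{window} when $j$ and $k$ index the first and last transmissions in the interval, because $H$ is non-decreasing.
\end{proof}

Uninformative feedback is independent of the erasures, so each $\pi_i$ may generate it from its seed. One source can thus simulate all $n$ policies without using the channel. Let $A_i$ count the transmissions of $\pi_i$, and let $S_1\le S_2\le\cdots$ list the transmission times of all $n$ policies with multiplicity. Each $S_k$ is a stopping time, since $\{S_k\le t\}=\{\sum_iA_i([0,t])\ge k\}$. For $j=1,\ldots,n$, define
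\[
\pi^{(j)}=(S_j,S_{j+n},S_{j+2n},\ldots),
\]
and let $A^{(j)}$ count its transmissions. The $S_k$ that lie in a bounded interval $I$ have consecutive indices. With $N(I)=\sum_iA_i(I)$, it follows that
\begin{equation}\label{balanced}
\lfloor N(I)/n\rfloor\le A^{(j)}(I)\le\lceil N(I)/n\rceil,\qquad\sum_jA^{(j)}(I)=N(I).
\end{equation}

\emph{Energy causality.} Counts are integers. Under either assumption on $H$, Lemma~\ref{lem:window} gives
\[
N([s,t])\le\sum_i\big(B_i+\lfloor H_i(t)-H_i(s)\rfloor\big)\le n\big(B+\lfloor H(t)-H(s)\rfloor\big),
\]
and likewise $N([0,t])\le n\lfloor H(t)\rfloor$. By \eqref{balanced}, each $\pi^{(j)}$ satisfies \eqref{window}, so it is online for $(B,H)$.

\emph{Age.} For $x\ge t$ both sides of \eqref{dominance} vanish. For $x<t$, the age at time $t$ exceeds $x$ exactly when all transmissions in $I=[t-x,t]$ are erased. Given the environment and the seeds, this has probability $q^{A(I)}$, where $0^0=1$. The function $k\mapsto q^k$ is convex on the non-negative integers. A sum of its values at integers with a fixed total is least when those integers differ by at most one. Hence \eqref{balanced} yields
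\[
\sum_jq^{A^{(j)}(I)}\le\sum_iq^{A_i(I)}.
\]
Let $\pi$ choose $j$ uniformly at time $0$ and follow $\pi^{(j)}$. Taking expectations proves \eqref{dominance}. \qed

\subsection{The Proof of Theorem \ref{thm:converse}}\label{app:converse}
Let $a_\infty=\lim_Ba_B$, and put $w_g=a_{g-1}-2a_g+a_{g+1}\ge0$ for $g\ge2$. Summing twice gives
\[
a_B-a_\infty=\sum_{g\ge2}w_g(g-B)^+.
\]
In particular $C=\sum_ggw_g\le2(a_1-a_\infty)$ is finite. If $C=0$, use a constant penalty. Otherwise, let $G$ be a random integer with $\Pr(G=g)$ proportional to $w_g$, and set $p(x)=a_\infty+C\,\mathbf 1\{x>1\}$. Take a stationary renewal process with gaps distributed as $G$. At each renewal, deliver a number of energy units equal to the length of the next gap.

At most $\min\{B,G\}$ units of a delivery of size $G$ can be stored, and each update keeps the age at most $1$ for at most one time unit. By the renewal-reward theorem, the long-run expected fraction of time with $\Delta\le1$ is at most $\E[\min\{B,G\}]/\E[G]$. This fraction is attained by spending the stored units at unit spacing, starting at the renewal. Therefore
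\[
\bar p_B=a_\infty+C\,\frac{\E[(G-B)^+]}{\E[G]}=a_B.
\]
This completes the proof. \qed

\subsection{The Proof of Theorem \ref{thm:poisson}}\label{app:poisson}
Rescale time so that $\mu_H=1$. Under any policy, the expected time in $[0,T]$ with $\Delta\le x$ is at most $x(1+\E[A([0,T])])\le x(1+T)$. The limiting fraction of time with $\Delta>x$ is therefore at least $(1-x)^+$, which is the tail of the uniform law on $[0,1]$. Fatou's lemma gives $\bar p_B\ge\bar p_\infty$.

For the upper bound we use one published result, the case $B=1$ of \cite[Theorem~1]{source}: in the Poisson model with a regular penalty, some threshold policy is optimal for the unit battery. Its threshold $\tau$ is finite because $p$ is unbounded. Assume from now on that $B\ge2$.

\emph{Step 1: Occupation densities.}
Consider any monotone threshold policy with finite thresholds. The updates that leave the battery empty divide time into i.i.d.\ cycles of finite mean length $M$. Define the excess tail
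\[
D(x)=\frac1M\,\E[\text{time in a cycle with }\Delta>x]-(1-x)^+.
\]
By the renewal-reward theorem, the cost of the policy is $\bar p_\infty+\int_{(0,\infty)}D(x)\,dp(x)$. Let $D_1$ belong to the unit-battery policy with threshold $\tau$, and $D_B$ to the policy \eqref{policy}. It suffices to prove
\begin{equation}\label{goal}
D_B(x)\le\sigma_BD_1(x)\qquad\text{for all }x\ge0.
\end{equation}

Let $f_\ell(a)\,da$ be the expected time per cycle spent at level $\ell$ with age in $da$, and put $m_\ell=\int f_\ell$. Arrivals have unit rate, so $f_\ell$ is also the intensity, by age, of arrivals that find level $\ell$. For $\ell<B$, each cycle has as many updates from level $\ell+1$ to level $\ell$ as arrivals that find level $\ell$. The mean number of such updates is thus $m_\ell$. Consequently $f_0(a)=e^{-a}$ for $a\ge0$, and
\begin{align}
f_\ell(a)&=m_\ell e^{-a}+\int_0^af_{\ell-1}(u)e^{u-a}du, && a<\tau_\ell,\quad 1\le\ell<B,\label{occ}\\
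f_B(a)&=\int_0^af_{B-1}(u)\,du, && a<\tau_B.\nonumber
\end{align}
For $\ell\ge1$, $f_\ell$ vanishes beyond $\tau_\ell$. The mean number of lost units per cycle is $m_B=\int(\tau_B-a)^+f_{B-1}(a)\,da$, and the mean number of updates is $M-m_B$. An inter-update interval of length $X$ spends time $x-(x-X)^+$ at ages at most $x$. Hence
\begin{equation}\label{tail}
MD(x)=x\,m_B+\E\Big[\sum_{\text{cycle}}(x-X)^+\Big],\qquad0\le x\le1.
\end{equation}

\emph{Step 2: The policy with all thresholds equal to one.}
Write $\varphi_\ell$ for its densities restricted to $[0,1]$, and $\nu_\ell$ for its masses $m_\ell$, where $\ell<B$. Thus $\varphi_0(a)=e^{-a}$ and $\nu_0=1$. Integrating \eqref{occ} gives
\begin{equation}\label{nu}
\nu_\ell=\int_0^1(e-e^u)\varphi_{\ell-1}(u)\,du,\qquad\ell\ge1.
\end{equation}
So $\varphi_\ell$ is obtained from $\varphi_{\ell-1}$ by a fixed linear map, and does not depend on $B$. We need three facts.
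\begin{itemize}
\item[(a)] The ratio $\varphi_\ell/\varphi_0$ is non-decreasing on $[0,1]$. This is immediate from \eqref{occ}.
\item[(b)] We have $\int_0^1(1-a)\varphi_\ell(a)\,da=1/e$. This holds for $\ell=0$. For $\ell\ge1$, use $\varphi_\ell'=\varphi_{\ell-1}-\varphi_\ell$ and $\int_0^1(1-a)\varphi_\ell'(a)\,da=\nu_\ell-\varphi_\ell(0)=0$.
\item[(c)] We have $\nu_1=e-2$ and $1-1/e\le\nu_\ell\le1$. This follows from \eqref{nu}, (b), and $(e-1)(1-u)\le e-e^u\le e(1-u)$.
\end{itemize}
Put $n_j=\nu_0+\cdots+\nu_{j-1}$. By (b), the mean cycle length of this policy with capacity $B$ is $M_B=n_B+1/e$.

The level after an update evolves as $\ell\mapsto\min\{B-1,(\ell+J-1)^+\}$, where $J$ is Poisson with mean one. The $\nu_\ell$ form an invariant measure of this chain. Since $B$ is arbitrary, the balance equations give $n_j=\sum_{k=0}^j\Pr(J=k)\,n_{j+1-k}$ for all $j\ge1$. With $n_1=1$ this yields
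\[
1+\sum_{j\ge1}e\,n_jz^j=\frac1{1-ze^{1-z}}.
\]
Expanding the right side shows that $e\,n_j=b_j$. Therefore
\begin{equation}\label{MB}
M_B=(1+b_B)/e,\qquad\sigma_B=M_1/M_B.
\end{equation}
In particular $M_1=1+1/e$ and $M_2=e-1+1/e$, and (c) gives $M_B\ge e$ for $B\ge3$.

\emph{Step 3: Proof of \eqref{goal} for $\tau\le1$.}
The policy \eqref{policy} is $(1,\ldots,1,\tau)$. Its densities below level $B$ are those of Step~2, and its mean cycle length is
\[
M_B(\tau)=n_B+\int_0^\tau(\tau-a)\varphi_{B-1}(a)\,da.
\]
This formula and the two that follow also hold for the unit battery. Ages above $1$ occur only at level $0$, so $M_B(\tau)D_B(x)=e^{-x}$ for $x\ge1$. An inter-update interval can be shorter than $1$ only if the battery fills at some age $a<1$, and its length is then $\max\{a,\tau\}$. For $x\le1$, \eqref{tail} gives
\[
M_B(\tau)D_B(x)=\int_0^1\kappa_x(a)\varphi_{B-1}(a)\,da,\qquad
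\kappa_x(a)=x(\tau-a)^++(x-\max\{a,\tau\})^+.
\]
The continuous function $\kappa_x(a)/(1-a)$ is non-increasing on $[0,1)$. Indeed, if $x\le\tau$ it equals $x(\tau-a)^+/(1-a)$. If $x>\tau$ it equals $x-\tau(1-x)/(1-a)$ for $a<\tau$, and $(x-a)^+/(1-a)$ for $a\ge\tau$.

Under the probability density $e(1-a)\varphi_0(a)$ on $[0,1]$, the ratio $\varphi_{B-1}/\varphi_0$ is non-decreasing and has mean one, by (a) and (b). Oppositely monotone functions have non-positive covariance, so $\int\kappa_x\varphi_{B-1}\le\int\kappa_x\varphi_0$. We have shown that
\[
M_B(\tau)D_B(x)\le M_1(\tau)D_1(x)\qquad\text{for all }x\ge0.
\]

It remains to check that $\sigma_BM_B(\tau)\ge M_1(\tau)$. Equality holds at $\tau=1$. For $0<\tau\le1$, (a) gives
\[
\frac{M_B'(\tau)}{M_1'(\tau)}=\frac{\int_0^\tau\varphi_{B-1}}{\int_0^\tau\varphi_0}\le\frac{\nu_{B-1}}{1-1/e}\le\frac1{\sigma_B}.
\]
The last inequality says that $\nu_{B-1}\le\frac{e-1}{e+1}M_B$. For $B=2$ its sides are $0.718\ldots$ and $0.964\ldots$. For $B\ge3$ the left side is at most $1$ and the right side exceeds $1.25$. Thus $\sigma_BM_B(\tau)-M_1(\tau)$ is non-increasing on $[0,1]$ and vanishes at $1$, which proves \eqref{goal}.

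\emph{Step 4: Proof of \eqref{goal} for $\tau>1$.}
The policy \eqref{policy} is $(\tau,1,\ldots,1)$. Solving \eqref{occ} at level $1$ gives
\[
f_1(a)=(a+m_1)e^{-a}\quad(a<\tau),\qquad m_1=e^\tau-1-\tau.
\]
Put $w=m_1-\nu_1=e^\tau-\tau-e+1$. Then $f_1=\varphi_1+w\varphi_0$ on $[0,1]$. By linearity, $f_\ell=\varphi_\ell+w\varphi_{\ell-1}$ on $[0,1]$ and $m_\ell=\nu_\ell+w\nu_{\ell-1}$ for $1\le\ell<B$. By (b), $m_B=(1+w)/e$, and so $M=M_B+wM_{B-1}$. The unit-battery policy has mean cycle length $m=\tau+e^{-\tau}$.

Neither policy has an interval shorter than $1$. By \eqref{tail}, both excess tails are proportional to $x$ on $[0,1]$, and
\[
D_B(1)=\frac{1+w}{e(M_B+wM_{B-1})},\qquad D_1(1)=1-\frac1m.
\]
On $[1,\tau)$ the total occupation density is $(a+e^\tau-\tau)e^{-a}$ for the policy \eqref{policy}, and $1$ for the unit battery. The former decreases to $1$ as $a\uparrow\tau$. Beyond $\tau$ both densities equal $e^{-a}$. Their ratio is thus non-increasing on $[1,\infty)$, and hence so is the ratio $D_B(x)/D_1(x)$ of the normalized tail integrals. It is therefore enough to prove \eqref{goal} at $x=1$.

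Let $\rho=M_{B-1}/M_B$. By \eqref{MB}, the inequality at $x=1$ reads $(1+w)/(1+\rho w)\le(e+1)(1-1/m)$. Subtracting one from each side turns it into
\begin{equation}\label{last}
\frac{(1-\rho)w}{1+\rho w}\le\frac{e(m-M_1)}m.
\end{equation}
We have $\rho\ge0.65$: for $B=2$ it equals $0.655\ldots$, and for $B\ge3$ we use $M_{B-1}\ge2$ and $M_B\le M_{B-1}+1$. Put $\delta=\tau-1$. Convexity gives $m\ge M_1+(1-1/e)\delta$, so the right side of \eqref{last} is at least $e\delta/(2.17+\delta)$.

If $\delta\ge0.6$, the right side exceeds $0.58$, while the left side is below $0.35/0.65<0.54$. Now let $\delta\le0.6$. As a function of $\delta$, $w$ is convex, vanishes at $0$, and is less than $1.635$ at $0.6$. Hence $w\le2.73\,\delta$. The left side is then at most $0.35w\le0.96\,\delta$, and the right side is at least $e\delta/2.77\ge0.98\,\delta$. This proves \eqref{last}, and with it \eqref{share}.

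\emph{Step 5: Sharpness.}
Call the receiver \emph{stale} when $\Delta>1$ and \emph{fresh} otherwise. The policy of Step~2 is stale for a fraction $e^{-1}/M_B=1/(1+b_B)$ of the time. We show that no online policy does better.

Let $W(t)=E(t)+(1-\Delta(t))^+\in[0,B+1]$, where $E(t)$ is the battery level. Under the policy of Step~2, while $W>0$ it decreases at unit speed and jumps up by one at each arrival that finds $W\le B$. Let $\beta(y)$ be the mean time this process takes to reach $0$ from $y$. The function $\beta$ is bounded. It is non-decreasing, because the process has no downward jumps.

Under that policy, stale periods of mean $1$ alternate with fresh periods of mean $\beta(1)$, so $\beta(1)=b_B$. A passage from $\ell+1$ to $\ell$ has the law of a passage from $1$ to $0$ with capacity $B-\ell$. Hence
\[
\beta(\ell+1)-\beta(\ell)=b_{B-\ell}\le b_B,\qquad0\le\ell<B.
\]

Now take any online policy. An update never increases $W$. Between updates, while $\Delta<1$, $W$ follows the dynamics above, so $\beta(W)$ has drift $-1$. While $\Delta>1$, $W$ rests at an integer $\ell$ and, if $\ell<B$, jumps to $\ell+1$ at unit rate. There $\beta(W)$ has drift at most $b_B$. If $s(T)$ is the expected stale time in $[0,T]$, Dynkin's formula gives
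\[
0\le\E[\beta(W(T))]\le\beta(1)-(T-s(T))+b_B\,s(T).
\]
Thus $\liminf_Ts(T)/T\ge1/(1+b_B)$.

For the regular penalty $p(x)=\mathbf 1\{x>1\}+\varepsilon x$ we therefore have $\bar p_B\ge1/(1+b_B)$. Also $\bar p_\infty=\varepsilon/2$, and the threshold $1$ gives $\bar p_1\le1/(1+e)+O(\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that $\sigma_B$ cannot be reduced. \qed

\subsection{The Proof of Theorem \ref{thm:feedback}}\label{app:feedback}
Informative feedback implies $0<q<1$ and, since $\E[\theta]=q$, also $\Pr(\theta>q)>0$. Write $\bar q=1-q$. Choose $s\in(0,1)$ so small that $\theta\,(s+(1-s)/q)>1$ with positive probability. Define $r\in(0,1)$ by $(1-r)sq^B=r(1-s)$. Put $L=B+3$ and
\[
y_b=rs+(1-r)sq^b,\qquad u_b=r(L-1-s-\bar qb).
\]
Then $y_{B-1}=r(s+(1-s)/q)$, and direct substitution gives
\begin{equation}\label{identities}
y_B=r,\qquad r\bar q+qy_{B-1}+y_{B+1}=2r,\qquad\gamma:=\bar q\,\E[(\theta y_{B-1}-r)^+]>0.
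\end{equation}

\emph{The energy process.}
Let $1/\varepsilon$ be a large integer. Time is divided into frames of length $L+1$, and times below are measured from the start of a frame. A \emph{burst} consists of $B+1$ units. Frames are independently \emph{dry} with probability $r$ and \emph{wet} otherwise.
\begin{itemize}
\item A dry frame has a burst at each multiple of $\varepsilon$ in $[L,L+1]$.
\item A wet frame has a burst at time $s$ and at each multiple of $\varepsilon$ in $[1+s,L+1]$.
\end{itemize}
The filtration is that of $H$, so the source learns the type of a frame at time $s$. The cost of a frame is its stale time, that is, the time with $\Delta>1$.

\emph{Lower bound for capacity $B$.}
Fix a policy and a frame. Let $K\le B$ be the number of transmissions in $[0,s)$, and let $z$ be the probability that none of them is delivered. Both $K$ and these outcomes are independent of the type of the frame. The time of a transmission is independent of its own erasure, so in any window the mean number of deliveries is $\bar q$ times the mean number of transmissions. This also holds given the type. In particular, $1-z\le\bar q\,\E[K]$.

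In a dry frame, updates from earlier frames keep the receiver fresh at most until time $1$. Deliveries in $[0,s)$ extend this by at most $s$ in total. There are at most $B-K$ transmissions in $[s,L)$, and each delivery among them adds at most one unit of fresh time. The expected cost is thus at least
\[
L-1-s(1-z)-\bar q(B-\E[K]).
\]

In a wet frame there are at most $B$ transmissions in $[s,1+s)$. With probability $zq^B$, the first $K$ channel uses of the frame and the next $B$ are all erasures. The receiver is then stale throughout $(1,1+s)$, so the expected cost is at least $szq^B$.

Averaging over the type and using $y_B=r$ bounds the expected cost of every frame below by $u_B+r(\bar q\,\E[K]+z)\ge u_B+r$. Hence
\begin{equation}\label{lower}
(L+1)\bar p_B\ge u_B+r.
\end{equation}

\emph{Upper bounds for the capacities $b=B\pm1$.}
After the first frame, use the following policy.
\begin{itemize}
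\item Send $K$ updates at time $s-\varepsilon$, where $K$ is chosen below.
\item In a wet frame, send $b$ updates at time $s$. In a dry frame, send the remaining $b-K$ units at times $2,3,\ldots,b-K+1\le L-1$.
\item Send one update at every burst in $[1+s,L+1)$.
\end{itemize}
The burst at $L+1$ makes the next frame start with a full battery. The mean age at that moment is $O(\varepsilon)$, and so is the expected stale time during the closely spaced bursts. With $z$ defined as before, the expected cost of each later frame is therefore
\[
u_b+r\bar q\,\E[K]+zy_b+O(\varepsilon).
\]

For $b=B+1$ take $K=0$. This gives
\[
(L+1)\bar p_{B+1}\le u_{B+1}+y_{B+1}+O(\varepsilon).
\]
For $b=B-1\ge2$ send one update, and send a second if the posterior erasure probability $\theta$ of the first satisfies $\theta y_{B-1}>r$. Given $\theta$, the second update adds $r\bar q$ to the cost and removes $\bar q\theta y_{B-1}$. Thus
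\[
(L+1)\bar p_{B-1}\le u_{B-1}+r\bar q+qy_{B-1}-\gamma+O(\varepsilon).
\]

Since $u_b$ is affine in $b$, these two bounds, \eqref{identities} and \eqref{lower} give
\[
(L+1)(\bar p_{B-1}+\bar p_{B+1}-2\bar p_B)\le-\gamma+O(\varepsilon).
\]
The constant $\gamma$ does not depend on $\varepsilon$, so the left side is negative for small $\varepsilon$. The final assertion of the theorem follows from this and Corollary~\ref{cor:convex}. \qed

\subsection{The Proof of Theorem \ref{thm:bypass}}\label{app:bypass}
We may restrict attention to policies that lose no energy. Indeed, given any policy, spend each unit that would overflow on an extra update at that instant, and ignore the feedback for it. Whether a channel use is extra is decided before its outcome is seen. The original transmissions therefore still see an i.i.d.\ channel independent of the environment, and the extra ones cannot increase the age.

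Let $T_k\le\infty$ be the arrival time of the $k$-th energy unit. A policy is energy-causal and loses no energy exactly when $H(t)-B\le A([0,t])\le H(t)$ for all $t$. Equivalently,
\begin{equation}\label{tube}
T_k\le Z_k\le T_{k+B}\qquad\text{for all }k\ge1.
\end{equation}

Let $\pi'=(Z'_k)$ and $\pi''=(Z''_k)$ be such policies for capacities $B+1$ and $B-1$. Take i.i.d.\ pairs $(\eta_k,Y_k)_{k\ge0}$. Run $\pi'$ on the pairs numbered $1,2,\ldots$ and $\pi''$ on the pairs numbered $0,1,\ldots$. Define
\[
P_0=0,\qquad P_k=Z'_k\quad(k\ge1),\qquad Q_k=Z''_{k+1}\quad(k\ge0).
\]
Then $P_k$ and $Q_k$ both use the pair numbered $k$. The fictitious update $P_0$ has no effect, because the initial age is zero. Both times are stopping times of $\mathcal G_t$ enlarged by the seeds and by $Y_0,\ldots,Y_{k-1}$, and so are their minimum and maximum.

By \eqref{tube}, $T_k\le P_k\le T_{k+B+1}$ for $k\ge1$, and $T_{k+1}\le Q_k\le T_{k+B}$ for $k\ge0$. Hence
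\[
T_k\le P_k\wedge Q_k\le T_{k+B}\quad(k\ge1),\qquad
T_{k+1}\le P_k\vee Q_k\le T_{k+1+B}\quad(k\ge0).
\]
So $\pi^-=(P_k\wedge Q_k)_{k\ge1}$ is an online policy for capacity $B$. It uses the pairs $1,2,\ldots$ as its channel and generates $Y_0$ from its seed. Likewise $\pi^+=(P_k\vee Q_k)_{k\ge0}$ is an online policy for capacity $B$, using the pairs $0,1,\ldots$.

Fix $t$. Add an index $-1$ with $\eta_{-1}=0$ and $P_{-1}=Q_{-1}=0$. Let $i$ be the last index with $\eta_i=0$ and $P_i\le t$, and let $j$ be the last with $\eta_j=0$ and $Q_j\le t$. The freshest delivered time stamps under $\pi'$ and $\pi''$ are $P_i$ and $Q_j$.
\begin{itemize}
\item If $i=j$, then by time $t$ the policies $\pi^-$ and $\pi^+$ have delivered these same two time stamps, one each.
\item If $i>j$, then $Q_i>t$, so $\pi^-$ has delivered the time stamp $P_i$. Also $P_j\le P_i\le t$, so $\pi^+$ has delivered the time stamp $P_j\vee Q_j\ge Q_j$.
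\item The case $i<j$ is symmetric.
\end{itemize}
In every case,
\[
p(\Delta_{\pi^-}(t))+p(\Delta_{\pi^+}(t))\le p(\Delta_{\pi'}(t))+p(\Delta_{\pi''}(t)).
\]
Choose between $\pi^-$ and $\pi^+$ with a fair coin. Taking expectations, time averages and infima over $\pi'$ and $\pi''$ gives \eqref{law}. \qed

\end{document}
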